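\documentclass[3p,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\QR}{\mathbf{Q}}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bO}{\overline{\mathcal{O}}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vp}{\varepsilon}
\newcommand{\me}{\mathrm{e}}
\newcommand{\VMO}{\mathrm{VMO}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
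\title{Generalized BSDEs with $Z$-dependent boundary generators and stochastic differential games with controlled reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study scalar generalized backward stochastic differential equations (GBSDEs) whose boundary generator depends on the martingale integrand $Z$. The forward process is a uniformly elliptic diffusion with smooth coefficients, normally reflected in a smooth bounded domain. The data are bounded, and the generators are Lipschitz and satisfy an obliqueness condition. Such an equation can have infinitely many solutions with $Y$ and $Z$ bounded and continuous. We prove comparison and uniqueness among bounded solutions whose $Z$ has vanishing mean oscillation. We prove that such a solution exists when the data are H\"older in time and Lipschitz in the current state and in the $L^p$ norm of the path, $p<\infty$. This gives a BSDE interpretation of Neumann conditions that are nonlinear in the gradient. It also gives the lower and upper values, in piecewise constant feedback strategies, of non-Markovian games in which the players control the drift and the direction of reflection, although the controlled laws can be mutually singular. The uniqueness proof uses the inverse local time to replace the singular term by short Girsanov drifts.
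\end{abstract}
\end{frontmatter}

\section{Introduction}

The subject of this paper is the generalized backward stochastic differential equation (GBSDE for short)
\begin{equation}\label{eq:GBSDE}
Y_t=\xi+\int_t^Tg(s,Y_s,Z_s)\dif s+\int_t^Tf(s,Y_s,Z_s)\dif\eta_s-\int_t^T\langle Z_s,\dif B_s\rangle,\quad t\in[0,T],
\end{equation}
where $\eta$ is the boundary local time of a nondegenerate reflected diffusion $X$. The new feature is that $f$ depends on $Z$. Our objective is to find a class in which \eqref{eq:GBSDE} is well posed, and to use it to solve games in which the players choose the direction of reflection.

\citet{PZ} added a term $f(s,Y_s)\dif\eta_s$ to the BSDEs of \citet{PP}, and so represented the Neumann condition $\partial w/\partial n+f(t,x,w)=0$. Their equation serves as the cost functional in the control problem of \citet{LT} and in the game of \citet{XT}, where the controls also enter the boundary cost. Recently \citet{BLL} treated such games with random coefficients, and \citet{DGZ} treated path-dependent Neumann problems. In these papers, and in every well-posedness result for GBSDEs known to us, the boundary generator does not contain $z$.

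The analytic theory has no such restriction. It allows oblique conditions that are nonlinear in the whole gradient, for instance the capillary condition $\partial w/\partial n=c(x)\sqrt{1+|\nabla w|^2}$ with $|c|<1$; see \citet{LiTr}, \citet{Dong} and \citet{Barles}. Conditions of this type appear when the direction of reflection is controlled, as in the Markovian problem of \citet{Bouchard}. For non-Markovian games with controlled drift, \citet{HL} found the value by putting the Hamiltonian into $g$. One would like to treat controlled reflection by putting the boundary Hamiltonian into $f$. But their argument rests on Girsanov's theorem, and different directions of reflection can give mutually singular laws.

Our starting point is the random time change of \citet{XT}, which shows the obstacle clearly. In the clock $t+\eta_t$, a GBSDE becomes a BSDE with generator $a_sg+(1-a_s)f$, driven by a martingale with bracket $a_s\dif s$. For a nondegenerate diffusion, $\dif\eta$ is singular to $\dif t$, so $a_s$ takes only the values $0$ and $1$. Thus $f$ acts exactly when the martingale part says nothing about $Z$. The obvious remedy is to require $Z$ to be continuous, but this is not enough. Our results are as follows. They assume a smooth bounded domain, smooth uniformly elliptic coefficients, bounded data, Lipschitz generators and the obliqueness condition (A2) below.

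\begin{enumerate}
\item[(i)] Even a linear equation \eqref{eq:GBSDE} with $\xi=0$ can have bounded continuous solutions $(Y,Z)$ with any prescribed $Y_0$ (Proposition~\ref{pro:example}).
\item[(ii)] Call a bounded solution \emph{regular} if $Z$ has vanishing mean oscillation before time $T$. Every regular solution is the uniform limit of the solutions of an explicit family of classical BSDEs. Hence comparison and uniqueness hold for regular solutions (Theorems~\ref{thm:approx} and~\ref{thm:comparison}). No regularity of the data in $(t,\omega)$ is needed.
\item[(iii)] A regular solution exists if the data are H\"older in $t$ and Lipschitz in $X_t$ and in the $L^p$ norm of the path of $X$, for some $p<\infty$. It is a functional of the path, and the same functional solves the corresponding equation for other directions of reflection (Theorem~\ref{thm:existence}).
\item[(iv)] Under matching assumptions, the lower and upper values of a path-dependent game with controlled drift and reflection, played in piecewise constant feedback strategies, are given by two equations \eqref{eq:GBSDE} written for the \emph{normally} reflected diffusion (Theorem~\ref{thm:game}).
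\end{enumerate}

For Markovian data, existence follows from the classical parabolic theory. Uniqueness does not, even then, because a competing solution need not be a function of $(t,X_t)$. We do not treat degenerate or controlled diffusion coefficients. We also do not claim that a regular solution exists for data that are Lipschitz only in the supremum norm.

Let us describe the method. An $L^2$ fixed point argument is not available, since $\xi\mapsto Y_0$ need not be continuous in any $L^q$, $q<\infty$ (Remark~\ref{rmk:singular}). We cut time into cycles during which $\eta$ increases by $r$, and pay the boundary term of each cycle during a short pulse that follows it. A cycle lasts a time of order $r^2$. Hence the Girsanov density of one pulse stays bounded in $L^2$ as $r\to0$, although we have no such bound on $[0,T]$. This lets us carry the regularity of $Z$ over to the new measure one cycle at a time. Obliqueness ensures that a pulse creates less local time than it replaces.

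Several ideas come from elsewhere. Processes of vanishing mean oscillation are studied by \citet{Le}. The arbitrage hidden in a local time drift, which underlies (i), is discussed by \citet{JP}. Approximating a singular drift by equivalent changes of measure is reminiscent of \citet{GRS}. The $L^p$ distance between paths is used by \citet{RTZ}. Our gradient estimates use the scaling argument of \citet{Simon} and a comparison with frozen problems at all scales, in the manner of \citet{Caf}.

Section~\ref{sec:pre} fixes the setting and the notion of solution. Section~\ref{sec:comp} proves the comparison theorem and gives the counterexamples. Section~\ref{sec:exist} proves existence, and Section~\ref{sec:game} solves the game. The parabolic estimates are collected in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:pre}

Let $T>0$, let $B$ be a $d$-dimensional Brownian motion on $(\Omega,\cF,\PR)$, and let $(\cF_t)$ be its augmented filtration. Let $\cO=\{\phi>0\}\subset\R^n$ be bounded and connected, where $\phi$ is smooth, $\partial\cO=\{\phi=0\}$ and $|\nabla\phi|=1$ on $\partial\cO$. Let $b:\bO\to\R^n$ and $\sigma:\bO\to\R^{n\times d}$ be smooth, with $\sigma\sigma^*$ positive definite. For a fixed $x_0\in\bO$, let $(X,\eta)$ be the solution \citep{LS} of
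\begin{equation}\label{eq:RSDE}
X_t=x_0+\int_0^tb(X_s)\dif s+\int_0^t\sigma(X_s)\dif B_s+\int_0^t\nabla\phi(X_s)\dif\eta_s,\qquad \eta_t=\int_0^t\one_{\partial\cO}(X_s)\dif\eta_s,
\end{equation}
where $X$ takes values in $\bO$ and $\eta$ is continuous, adapted and nondecreasing. We write
\[
\cL:=\tfrac12\mathrm{Tr}\{\sigma\sigma^*D^2\}+\langle b,\nabla\rangle,\qquad \frac{\partial}{\partial n}:=\langle\nabla\phi,\nabla\rangle,\qquad \nu:=\sigma^*\nabla\phi,\qquad \nu_t:=\nu(X_t).
\]
On $\partial\cO$, $|\nu|$ is bounded below by a constant $c_0>0$. The letter $C$ denotes constants that may change from line to line.

For $0<h\le T$, the function $\chi=\sqrt h(1-\me^{-\phi/\sqrt h})$ satisfies $0\le\chi\le\sqrt h$ and $|\cL\chi|\le C/\sqrt h$ on $\bO$. It\^o's formula gives, for stopping times $\tau\le\tau'\le(\tau+h)\wedge T$,
\begin{equation}\label{eq:eta}
\eta_{\tau'}-\eta_\tau\le C\sqrt h-\int_\tau^{\tau'}\me^{-\phi(X_s)/\sqrt h}\langle\nu_s,\dif B_s\rangle .
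\end{equation}

The generators $g,f:\Omega\times[0,T]\times\R\times\R^d\to\R$ are progressively measurable and $\xi$ is $\cF_T$-measurable. We assume that there are $K\ge1$ and $\delta\in(0,1]$ with the following properties.
\begin{enumerate}
\item[(A1)] $|\xi|$, $|g(t,0,0)|$ and $|f(t,0,0)|$ are at most $K$, and $g$, $f$ are $K$-Lipschitz in $y$ and in $z$.
\item[(A2)] Whenever $X_t\in\partial\cO$, we have $f(t,y,z+\lambda\nu_t)-f(t,y,z)\ge-(1-\delta)\lambda$ for all $y$, $z$ and $\lambda\ge0$.
\end{enumerate}
Condition (A2) is the usual obliqueness of the operator $\partial w/\partial n+f(t,w,\sigma^*\nabla w)$. It does not require $K$ to be small.

\begin{dfn}
Let $T'\le T$. A continuous adapted process $\Theta$ belongs to $\VMO[0,T']$ if
\[
\varrho(h):=\sup\big\|\EX\big[|\Theta_{\tau'}-\Theta_\tau|\,\big|\,\cF_\tau\big]\big\|_\infty\to0\quad\text{as }h\to0,
\]
the supremum being over stopping times $\tau\le\tau'\le(\tau+h)\wedge T'$. A \emph{solution} of \eqref{eq:GBSDE} is a pair of bounded adapted processes satisfying it, with $Y$ continuous on $[0,T]$ and $Z$ continuous on $[0,T)$. It is \emph{regular} if $Z\in\VMO[0,T']$ for every $T'<T$.
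\end{dfn}

By \eqref{eq:eta}, the processes $X$ and $\nu$ belong to $\VMO[0,T]$, and so does the first component $Y$ of any solution. Stopping when $|\Theta-\Theta_\tau|$ reaches $\vp/2$, we see that every $\Theta\in\VMO[0,T']$ satisfies, for stopping times $\tau\le T'$,
\begin{equation}\label{eq:osc}
\PR\Big(\osc_{[\tau,(\tau+h)\wedge T']}\Theta>\vp\,\Big|\,\cF_\tau\Big)\le2\varrho(h)/\vp .
\end{equation}

The next lemma is a linearization that respects (A2).

\begin{lem}\label{lem:lin}
Let $\psi:\R^d\to\R$ be $L$-Lipschitz. Let $e\in\R^d$ and $c\ge0$ satisfy $\psi(z+\lambda e)-\psi(z)\ge-c\lambda$ for all $z$ and all $\lambda\ge0$. Then for all $z,z'$ there is $\theta\in\R^d$, given by a measurable formula, such that
\[
\psi(z')-\psi(z)=\langle\theta,z'-z\rangle,\qquad|\theta|\le2L,\qquad\langle\theta,e\rangle\ge-c .
\]
\end{lem}
\begin{proof}
Write $z'-z=\lambda e+e'$ with $e'\perp e$, taking $\lambda=0$ if $e=0$. Put
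\[
\theta:=\frac{\psi(z+\lambda e)-\psi(z)}{\lambda|e|^2}\,e+\frac{\psi(z')-\psi(z+\lambda e)}{|e'|^2}\,e',
\]
omitting any term whose denominator vanishes.
\end{proof}

\section{Comparison theorem for GBSDEs}\label{sec:comp}

Assumptions (A1) and (A2) are in force in the first two subsections.

\subsection{Inverse local time and pulses}

Fix $M\ge1$ and $0<r\le1$, and define
\[
\tau_k:=\inf\{t:\eta_t\ge kr\}\wedge T\quad(k\ge0),\qquad I_k:=\big(\tau_k,(\tau_k+r^2/M)\wedge\tau_{k+1}\big]\quad(k\ge1),\qquad I:=\bigcup_{k\ge1}I_k .
\]
We call $[\tau_{k-1},\tau_k]$ the $k$th \emph{cycle} and $I_k$ the $k$th \emph{pulse}. If $k\ge1$ and $\tau_k<T$, then $\eta_{\tau_k}=kr$ and $X_{\tau_k}\in\partial\cO$. A progressively measurable process $\theta$ is an \emph{admissible drift} if
\begin{equation}\label{eq:adm}
|\theta_t|\le2K\Big(1+\frac Mr\one_I(t)\Big),\qquad
\langle\theta_t,\nu_t\rangle\ge-K|\nu_t|-\frac Mr\Big(1-\delta+K\osc_{[\tau_{k-1},t]}\nu\Big)\quad\text{for }t\in I_k .
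\end{equation}
Such a drift is bounded. We denote by $\QR$ the equivalent probability under which $B^\QR:=B-\int_0^\cdot\theta_s\dif s$ is a Brownian motion.

We say that a statement holds \emph{for fine parameters} if it holds for all $M\ge M_0$ and all $r\le r_0(M)$. Here $M_0$ and $r_0$ must not depend on the admissible drift, nor on the indices and times in the statement. Constants $C$ in this section do not depend on $M$, $r$ or $\theta$.

\begin{lem}\label{lem:cycle}
Let $T'\le T$, $\Theta\in\VMO[0,T']$ and $0<\vp\le\delta/(2K)$. For $k\ge2$ put
\[
A_k:=\Big\{\tau_{k+1}<T',\ \osc_{[\tau_{k-1},\tau_{k+1}]}(\Theta,\nu)>\vp\Big\},\qquad
E_k:=A_k\cup\big\{\tau_{k+1}<T'\wedge(\tau_k+r^2/M)\big\}.
\]
Then $\QR(E_k|\cF_{\tau_{k-1}})\le\vp$ for fine parameters.
\end{lem}

\begin{proof}
Write $\tau:=\tau_{k-1}$. We may work on $\{\tau<T'\}$, where $\phi(X_\tau)=0$.

\textbf{First Step.} We estimate $A_k$ under $\PR$. With $N_s:=\int_\tau^s\langle\nu_u,\dif B_u\rangle$ we have
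\[
0\le\phi(X_s)\le\eta_s-\eta_\tau+C(s-\tau)+N_s .
\]
So $\tau_{k+1}>\tau+r$ forces $N\ge-Cr$ on $[\tau,\tau+r]$. If in addition $\nu$ oscillates by at most $c_0/2$ on this interval, then $\langle N\rangle_{\tau+r}\ge c_0^2r/4$. By the Dambis--Dubins--Schwarz theorem and the reflection principle, these two properties of $N$ hold together with conditional probability at most $C\sqrt r$. Applying \eqref{eq:osc} with $h=r$ to $\nu$ and to $(\Theta,\nu)$, we obtain
\[
\PR(A_k|\cF_\tau)\le\pi(r),
\]
where $\pi(r)\to0$ as $r\to0$ and $\pi$ does not depend on $k$ or $M$.

\textbf{Second Step.} We pass to $\QR$. The interval $(\tau_{k-1},\tau_{k+1}]$ meets at most two pulses, so the integral of $|\theta|^2$ over it is at most $8K^2(T+2M)$. Since $A_k\in\cF_{\tau_{k+1}}$, Bayes' formula and the Cauchy--Schwarz inequality give
\[
\QR(A_k|\cF_\tau)\le\me^{4K^2(T+2M)}\sqrt{\pi(r)} .
\]

\textbf{Third Step.} On $E_k\setminus A_k$ we have $I_k=(\tau_k,\tau_{k+1}]$, and $\langle\theta,\nu\rangle\ge-C-(1-\delta/2)M/r$ on $I_k$. Therefore
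\[
0=\phi(X_{\tau_{k+1}})-\phi(X_{\tau_k})\ge r-Cr^2-(1-\delta/2)r+\int_{I_k}\langle\nu_s,\dif B^\QR_s\rangle .
\]
For small $r$ the last integral is thus at most $-\delta r/4$. Its conditional second moment is at most $Cr^2/M$. Hence $\QR(E_k\setminus A_k|\cF_\tau)\le C/M$. Choose first $M$ large and then $r$ small.
\end{proof}

We shall sum over cycles as follows. Given $0\le t<t'\le T'$, call $k$ \emph{complete} if $k\ge2$, $t\le\tau_{k-1}$ and $\tau_{k+1}<t'$. Apart from those with complete indices, at most four cycles and four pulses meet $(t,t')$. Put $\ell:=\EX^\QR[\eta_{t'}-\eta_t|\cF_t]$, which is finite by \eqref{eq:eta}. The event $\{t\le\tau_{k-1}<t'\}$ belongs to $\cF_{\tau_{k-1}}$, and it occurs for at most $1+(\eta_{t'}-\eta_t)/r$ indices. So, for fine parameters,
\begin{equation}\label{eq:count}
\EX^\QR\Big[\sum_{k\text{ complete}}r\,\Big|\,\cF_t\Big]\le\ell+r,\qquad
\EX^\QR\Big[\sum_{k\text{ complete}}r\one_{E_k}\,\Big|\,\cF_t\Big]\le\vp(\ell+r).
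\end{equation}

\begin{lem}\label{lem:local}
For fine parameters, $\EX^\QR[\eta_{t'}-\eta_t|\cF_t]\le C(\sqrt{t'-t}+r)$ for all $0\le t<t'\le T$.
\end{lem}
\begin{proof}
Use Lemma~\ref{lem:cycle} with $T'=T$ and $\Theta=\nu$. By \eqref{eq:eta} with $h=t'-t$,
\[
\ell\le C\sqrt h+\EX^\QR\Big[\int_t^{t'}\langle\theta_s,\nu_s\rangle^-\dif s\,\Big|\,\cF_t\Big].
\]
Up to a total error $Ch$, only the pulses contribute to the integral. Each contributes at most $Cr$. A pulse with complete index $k$ contributes at most $(1-\delta/2)r$ outside $E_k$. By \eqref{eq:count},
\[
\ell\le C(\sqrt h+r)+(1-\delta/2+C\vp)\ell .
\]
It remains to fix $\vp$ with $C\vp\le\delta/4$.
\end{proof}

\subsection{Approximation by classical BSDEs: Uniqueness result}

We move the boundary term of each cycle to the following pulse:
\[
f^{r,M}(t,y,z):=\frac M{r^2}\sum_{k\ge1}\one_{I_k}(t)\int_{\tau_{k-1}}^{\tau_k}f(s,y,z)\dif\eta_s .
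\]
This generator is progressively measurable, bounded at the origin and $KM/r$-Lipschitz. Hence the classical BSDE with terminal value $\xi$ and generator $g+f^{r,M}$ has a unique square integrable solution $(Y^{r,M},Z^{r,M})$, and $Y^{r,M}$ is bounded; see \citet{EPQ}.

\begin{thm}[Approximation Theorem]\label{thm:approx}
Assume (A1) and (A2), and let $(Y,Z)$ be a regular solution of \eqref{eq:GBSDE}. Then
\[
\lim_{M\to\infty}\limsup_{r\to0}\sup_{t\in[0,T]}\|Y^{r,M}_t-Y_t\|_\infty=0 .
\]
\end{thm}

\begin{proof}
\textbf{First Step.} We linearize. Put $\hat Y:=Y^{r,M}-Y$, $\Theta:=(Y,Z)$ and
\[
R_t:=\int_0^tf^{r,M}(s,\Theta_s)\dif s-\int_0^tf(s,\Theta_s)\dif\eta_s .
\]
If $X_s\in\partial\cO$ and $\lambda\ge0$, then (A1) and (A2) give
\[
f(s,y,z+\lambda\nu_t)-f(s,y,z)\ge-\lambda(1-\delta+K|\nu_t-\nu_s|).
\]
Apply Lemma~\ref{lem:lin} to $\psi=(g+f^{r,M})(t,Y_t,\cdot)$ with $e=\nu_t$, $z=Z_t$ and $z'=Z^{r,M}_t$. This produces a drift $\theta$ that satisfies \eqref{eq:adm}. For $t<t'$ we get
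\begin{equation}\label{eq:hatY}
|\hat Y_t|\le\EX^\QR\Big[|\hat Y_{t'}|+K\int_t^{t'}\Big(1+\frac Mr\one_I(s)\Big)|\hat Y_s|\dif s+|R_{t'}-R_t|\,\Big|\,\cF_t\Big].
\end{equation}

\textbf{Second Step.} We estimate $R$. Fix $T'<T$ and a small $\vp>0$, and apply Lemma~\ref{lem:cycle} to $\Theta$. Since $\Theta$ is bounded, each cycle and each pulse contributes at most $Cr$ to the variation of $R$.

Suppose that $t'\le T'$, that $k$ is complete and that $E_k$ does not occur. Then $I_k$ has length $r^2/M$, so the $k$th cycle and the $k$th pulse together contribute
\[
\frac M{r^2}\int_{I_k}\int_{\tau_{k-1}}^{\tau_k}\big(f(s,\Theta_u)-f(s,\Theta_s)\big)\dif\eta_s\dif u .
\]
The absolute value of this quantity is at most $2K\vp r$. By \eqref{eq:count} and Lemma~\ref{lem:local}, $\EX^\QR[|R_{t'}-R_t|\,|\cF_t]\le C(\vp+r)$. After time $T'$ we use only $|R_{t'}-R_t|\le C(\eta_{t'}-\eta_t+r)$ and Lemma~\ref{lem:local}. Thus, for fine parameters and all $0\le t<t'\le T$,
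\[
\EX^\QR\big[|R_{t'}-R_t|\,\big|\,\cF_t\big]\le C\big(\vp+r+\sqrt{T-T'}\big),
\]
where $C$ does not depend on $\vp$ or $T'$.

\textbf{Third Step.} We have $\frac Mr\int_t^{t'}\one_I\dif s\le\eta_{t'}-\eta_t+2r$. By Lemma~\ref{lem:local} there is a fixed $h>0$ such that, for fine parameters and $t'-t\le h$, the middle term in \eqref{eq:hatY} is at most $\frac12\sup_{s\in[t,t']}\|\hat Y_s\|_\infty$. Consequently
\[
\sup_{(t'-h)^+\le t\le t'}\|\hat Y_t\|_\infty\le2\|\hat Y_{t'}\|_\infty+C\big(\vp+r+\sqrt{T-T'}\big).
\]
Iterate this $\lceil T/h\rceil$ times, starting from $\hat Y_T=0$. Since $\vp$ and $T'$ are arbitrary, the theorem follows.
\end{proof}

\begin{thm}[Comparison Theorem]\label{thm:comparison}
For $i=1,2$, let $(\xi^i,g^i,f^i)$ satisfy (A1) and (A2), and let $(Y^i,Z^i)$ be a regular solution of the corresponding GBSDE. If $\xi^1\le\xi^2$, $g^1\le g^2$ and $f^1\le f^2$, then $Y^1\le Y^2$. In particular, \eqref{eq:GBSDE} has at most one regular solution.
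\end{thm}
\begin{proof}
The map $f\mapsto f^{r,M}$ preserves order. The classical comparison theorem therefore orders the approximations, and Theorem~\ref{thm:approx} orders their limits. Finally, $Y$ determines $Z$ almost everywhere in time, and $Z$ is continuous.
\end{proof}

\subsection{Two examples of non-uniqueness}

The first example shows that vanishing mean oscillation cannot be replaced by continuity of paths.

\begin{pro}\label{pro:example}
Let $X$ be reflected Brownian motion in the unit disc, with $x_0\ne0$. Let $\xi=0$, $g=0$ and $f(t,y,z)=\langle X_t^\perp,z\rangle$, where $(x_1,x_2)^\perp=(-x_2,x_1)$. Then (A1) and (A2) hold with $\delta=1$. For every $c\in\R$ there is a solution with $Y_0=c$ such that $Y$ and $Z$ are bounded and continuous on $[0,T]$.
\end{pro}

\begin{proof}
By linearity it suffices to find one such solution with $Y_0\ne0$. The process $X$ never visits $0$, so $e_t:=X_t/|X_t|$ is continuous. Let $\beta^1:=\int\langle e,\dif B\rangle$ and $\beta^2:=\int\langle e^\perp,\dif B\rangle$, which are independent Brownian motions. Since $\dif|X|=\dif\beta^1+\dif t/(2|X|)-\dif\eta$, we have $\eta_T\ge\beta^1_T-1$.

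Choose a nonzero smooth function $\chi\ge0$ with compact support in $(2,\infty)$, and put $\psi_t:=\EX[\chi(\beta_T^1)|\cF_t]$. Then $\dif\psi=\psi'\dif\beta^1$ with $\psi'$ bounded and continuous. Moreover $\psi_0>0$, and $\psi_T=0$ on $\{\eta_T<1\}$.

Put $D:=1-|X|$. The occupation time formula gives $\int_0^TD_t^{-1/2}\dif t<\infty$ almost surely. As long as $\eta<1$ and $N<2$, solve the locally Lipschitz equation
\[
\dif N=\frac{2Nq}{1-\eta}\dif\beta^2,\qquad q:=\Big(1-\frac{D}{(2-N)^4}\Big)^+,\qquad N_0=1 .
\]
The solution is positive. Where $q\ne0$ we have $(2-N)^{-2}\le D^{-1/2}$. Hence $2-N$ is the stochastic exponential of a local martingale whose bracket at time $t$ is at most $16(1-\eta_t)^{-2}\int_0^TD_s^{-1/2}\dif s$. So $N$ does not reach $2$ while $\eta<1$.

Define $S:=(1-\eta)^2N$ and $H:=2(1-\eta)Nq$ while $\eta<1$, and $S=H=0$ afterwards. Both processes are bounded and continuous. Since $q=1$ on the boundary, $\dif S=H(\dif\beta^2-\dif\eta)$. Therefore
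\[
Y:=\psi S,\qquad Z:=S\psi'e+\psi He^\perp
\]
satisfy $\dif Y=\langle Z,\dif B\rangle-\langle X^\perp,Z\rangle\dif\eta$, with $Y_T=0$ and $Y_0=\psi_0>0$.
\end{proof}

\begin{rmk}
Theorem~\ref{thm:comparison} also fails if $\delta=0$ is allowed in (A2). Take $\sigma$ to be the identity, $b=0$, $g=0$, $\xi=0$ and $f=-\langle\nu_t,z\rangle$. For $x_1\notin\bO$ let $w(t,x):=(T-t)^{-n/2}\exp\{-|x-x_1|^2/(2T-2t)\}$. Then $(w,\nabla w)(t,X_t)$ is a nonzero regular solution.
\end{rmk}

\section{Nonlinear Neumann problems and existence of solutions}\label{sec:exist}

Fix $p\in[1,\infty)$ and $\beta\in(0,1/2]$. Let $\bX:=L^p(0,T;\bO)$, with the $L^p$ distance $\|\bx-\bx'\|$. A function of $(t,\bx)$ is \emph{non-anticipative} if it depends on $\bx$ only through $\bx|_{[0,t]}$. From now on the data of \eqref{eq:GBSDE} are
\[
\Phi(X_T,X),\qquad g(t,X_t,X,y,z),\qquad f(t,X_t,X,y,z),
\]
with deterministic functions satisfying the following assumptions.
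\begin{enumerate}
\item[(H1)] $g$ and $f$ are non-anticipative. The bounds in (A1) hold for all $(t,x,\bx)$, with $\Phi$ in place of $\xi$. The inequality in (A2) holds for $x\in\partial\cO$, with $\nu(x)$ in place of $\nu_t$.
\item[(H2)] $\Phi$ is $K$-Lipschitz on $\bO\times\bX$, and for $\psi=g,f$,
\[
|\psi(t,x,\bx,y,z)-\psi(t',x',\bx',y,z)|\le K(1+|z|)\big(|t-t'|^\beta+|x-x'|+\|\bx-\bx'\|\big).
\]
\end{enumerate}

A \emph{perturbed diffusion} is an adapted solution $(X',\eta')$ of \eqref{eq:RSDE} in which $B$ is replaced by
\[
B'_t:=B_t+\int_0^t\theta_s\dif s+\int_0^t\gamma_s\dif\eta'_s,
\]
with $\theta$ and $\gamma$ bounded and progressively measurable. Its direction of reflection is $\nabla\phi+\sigma\gamma$.

\subsection{The Markovian case}

Freeze $\bx$ and omit it from the notation. For $0<t_1\le T$ consider
\begin{equation}\label{eq:PDE}
\begin{cases}
\partial_tw+\cL w+g(t,x,w,\sigma^*\nabla w)=0,&(t,x)\in[0,t_1)\times\cO,\\[2pt]
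\dfrac{\partial w}{\partial n}+f(t,x,w,\sigma^*\nabla w)=0,&(t,x)\in[0,t_1)\times\partial\cO,\\[4pt]
w(t_1,x)=\varphi(x),&x\in\bO .
\end{cases}
\end{equation}
A function on $[t_0,t_1]\times\bO$ is \emph{classical} if it is continuous, is $C^{1,2}$ on $[t_0,t_1)\times\cO$, and has a continuous gradient on $[t_0,t_1)\times\bO$. For $x\in\partial\cO$ put $\Gamma(x):=\{\gamma\in\R^d:|\gamma|\le2K,\ 1+\langle\gamma,\nu(x)\rangle\ge\delta\}$. Define the sublinear operators
\[
\cM w:=\partial_tw+\cL w+K|w|+K|\sigma^*\nabla w|,\qquad
\cN w:=\frac{\partial w}{\partial n}+K|w|+\sup_{\gamma\in\Gamma(x)}\langle\gamma,\sigma^*\nabla w\rangle .
\]
Inequalities for $\cM$ are understood in $\cO$, and those for $\cN$ on $\partial\cO$.

We need one family of barriers. For $\bar x\in\bO$, $0<h\le t_1$ and $s\in[t_1-h,t_1]$ let
\[
\Psi(s,x):=\exp\Big\{\lambda\frac{t_1-s}h+\Big(1+\frac{|x-\bar x|^2}h\Big)^{1/2}+\mu\,\me^{-\phi(x)/\sqrt h}\Big\}.
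\]
Differentiation gives $\cN\Psi\le h^{-1/2}(C-\mu\delta)\Psi$ and $\cM\Psi\le h^{-1}(C_\mu-\lambda)\Psi$. We fix $\mu$ and then $\lambda$, independently of $h$ and $\bar x$, so that
\begin{equation}\label{eq:barrier}
\cM\Psi\le-h^{-1/2},\qquad\cN\Psi\le-h^{-1/2},\qquad\me^{|x-\bar x|/\sqrt h}\le\Psi\le C\me^{|x-\bar x|/\sqrt h}.
\end{equation}
Taking $h=t_1=T$ and multiplying by $1+\sqrt T$, we get a function $\Psi_0$ on $[0,T]\times\bO$ with $1\le\Psi_0\le C$, $\cM\Psi_0\le-1$ and $\cN\Psi_0\le-1$.

\begin{lem}\label{lem:max}
Let $w,w'$ be classical solutions on $[t_0,t_1]$ of two problems \eqref{eq:PDE}. Suppose that the generators for $w$ satisfy (H1), and that they differ from those for $w'$ by at most $e$ when evaluated along $w'$. Let $\Psi'$ be classical, with $\cM\Psi'\le-e$, $\cN\Psi'\le-e$, and $|w-w'|\le\Psi'$ at time $t_1$. Then $|w-w'|\le\Psi'$ on $[t_0,t_1]\times\bO$.
\end{lem}
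\begin{proof}
By Lemma~\ref{lem:lin} and sublinearity, $D:=\pm(w-w')-\Psi'$ satisfies $\cM D\ge0$ and $\cN D\ge0$. Suppose that $D/\Psi_0$ has a positive maximum $\kappa$, necessarily at a time before $t_1$. At an interior maximum point, $\cM D\le\kappa\cM\Psi_0<0$. At a boundary maximum point, $\nabla D=\kappa\nabla\Psi_0-c\nabla\phi$ with $c\ge0$, so $\cN D\le\kappa\cN\Psi_0<0$. Both cases are impossible.
\end{proof}

We write $[\,\cdot\,]_\alpha$ for the H\"older seminorm on $\bO$. The following proposition is essentially classical. In Section~\ref{sec:app} we derive it with the dependence of the constants that we need.

\begin{pro}\label{pro:PDE}
Assume (H1) and (H2). There are $\alpha\in(0,1)$ and $C$, depending only on $K,\delta,\beta,T,\phi,b,\sigma$, with the following property. Let $\varphi$ be Lipschitz and $L:=1+\|\varphi\|_\infty+\Lip\varphi$. Then \eqref{eq:PDE} has a unique classical solution, and for $h:=t_1-t>0$,
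\begin{equation}\label{eq:PDEest}
|w(t,\cdot)-\varphi|\le CL\sqrt h,\qquad|\nabla w(t,\cdot)|\le C\min\Big\{L,\frac{1+\|\varphi\|_\infty}{\sqrt h}\Big\},\qquad[\nabla w(t,\cdot)]_\alpha\le CLh^{-\alpha/2}.
\end{equation}
For every perturbed diffusion, $(Y'_t,Z'_t):=(w,\sigma^*\nabla w)(t,X'_t)$ satisfies, on $[0,t_1]$,
\begin{equation}\label{eq:Ito}
-\dif Y'_t=g(t,X'_t,Y'_t,Z'_t)\dif t+f(t,X'_t,Y'_t,Z'_t)\dif\eta'_t-\langle Z'_t,\dif B'_t\rangle .
\end{equation}
\end{pro}

We also record an interpolation inequality. For $\bar x\in\bO$ and $0<r\le\sqrt T$, the set $\bO_r(\bar x):=\{x\in\bO:|x-\bar x|\le r\}$ contains a ball of radius $r/C$. Any $x,x'\in\bO$ are joined in $\bO$ by a curve of length at most $C|x-x'|$. Hence Taylor's formula gives
\begin{equation}\label{eq:interp}
|\nabla D(\bar x)|\le C\Big(r^{-1}\sup_{\bO_r(\bar x)}|D-D(\bar x)|+r^\alpha[\nabla D]_\alpha\Big).
\end{equation}

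\subsection{The path-dependent case: Existence result}

\begin{thm}\label{thm:existence}
Assume (H1) and (H2). There is a bounded non-anticipative function $W$ on $[0,T]\times\bO\times\bX$ with the following properties.
\begin{enumerate}
\item[(i)] $W$ is H\"older in $t$ and Lipschitz in $(x,\bx)$. Its gradient $\nabla W$ in $x$ is bounded, and is H\"older continuous on $[0,T']\times\bO\times\bX$ for every $T'<T$.
\item[(ii)] For every perturbed diffusion, $(Y'_t,Z'_t):=(W,\sigma^*\nabla W)(t,X'_t,X')$ satisfies
\begin{equation}\label{eq:change}
\begin{aligned}
Y'_t={}&\Phi(X'_T,X')+\int_t^Tg(s,X'_s,X',Y'_s,Z'_s)\dif s\\
&+\int_t^Tf(s,X'_s,X',Y'_s,Z'_s)\dif\eta'_s-\int_t^T\langle Z'_s,\dif B'_s\rangle .
\end{aligned}
\end{equation}
\item[(iii)] $(W,\sigma^*\nabla W)(t,X_t,X)$ is the unique regular solution of \eqref{eq:GBSDE}.
\end{enumerate}
If the data do not depend on $\bx$, then $W$ is the classical solution of \eqref{eq:PDE} with $t_1=T$ and $\varphi=\Phi$.
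\end{thm}

\begin{proof}
\textbf{First Step.} We discretize the path. Let $\Delta:=T/N$ and $t_k:=k\Delta$. For $k<N$, let $\bx^{k,x}$ be the path $\bx$ with its values on $[t_k,t_{k+1})$ replaced by $x$, and let $\bx^{N,x}:=\bx$. Put $W^N(T,\cdot,\cdot):=\Phi$. Going backwards, let $W^N(\cdot,\cdot,\bx)$ on $[t_k,t_{k+1})$ solve \eqref{eq:PDE} with parameter $\bx$ and terminal condition
\[
W^N(t_{k+1}-,x,\bx)=W^N(t_{k+1},x,\bx^{k+1,x}).
\]
By Proposition~\ref{pro:PDE}, Lemma~\ref{lem:max} and induction, these functions are well defined and Lipschitz in $(x,\bx)$. In particular
\[
L_N:=1+\sup_{t,\bx}\Lip W^N(t,\cdot,\bx)<\infty .
\]
For $t<t_{k+1}$, the function $W^N(t,\cdot,\bx)$ depends only on $\bx|_{[0,t_{k+1}]}$. The map $\bx\mapsto\bx^{k,x}$ does not increase distances. Applying Lemma~\ref{lem:max} on successive intervals with the same multiple of $\Psi_0$, we get
\begin{equation}\label{eq:Lipx}
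|W^N|\le K\Psi_0,\qquad|W^N(t,x,\bx)-W^N(t,x,\bx')|\le C_1L_N\|\bx-\bx'\|\Psi_0(t,x).
\end{equation}
Here $C_1$ is chosen so that $K(1+|\sigma^*\nabla W^N|)\le C_1L_N$. No constant below depends on $N$.

\textbf{Second Step.} We compare $W^N$ with Markovian solutions. Fix $t\in[t_i,t_{i+1})$, $\bar x\in\bO$ and $\bx\in\bX$, and put $F:=W^N(t,\cdot,\bx)$. Without changing $F$, we may assume that $\bx=\bar x$ on $[t_{i+1},T]$. For $0<h\le T-t$, let $w_h$ solve \eqref{eq:PDE} with parameter $\bx$ and terminal value $W^N(t+h,\cdot,\bx)$ at time $t+h$. Put $F_h:=w_h(t,\cdot)$. We claim that
\begin{equation}\label{eq:window}
|F-F_h|\le CL_N\,\vp\quad\text{on }\bO_{\sqrt h}(\bar x),\qquad\text{where }\vp:=\sqrt h\,(h+\Delta)^{1/p}.
\end{equation}

Let $\Psi$ be the barrier \eqref{eq:barrier} on $[t,t+h]$ centred at $\bar x$, and let $j(s)$ be the number of grid points in $(s,t+h]$. We show, backwards in $s\in[t,t+h]$, that for all $x$ and $\bx'$,
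\begin{equation}\label{eq:induct}
|W^N(s,x,\bx')-w_h(s,x)|\le C_1L_N\Big\{\big(\vp+\vp^{1-p}\|\bx'-\bx\|^p\big)\Psi_0(s,x)+C_2\,\vp\,\frac{j(s)\Delta}{h+\Delta}\Psi(s,x)\Big\}.
\end{equation}
Since $a\le\vp+\vp^{1-p}a^p$ for $a\ge0$, this holds at $s=t+h$ by \eqref{eq:Lipx}. For the same reason, Lemma~\ref{lem:max} propagates it between grid points. When we cross a grid point $t_k>t$, the path $\bx'$ is replaced by $(\bx')^{k,x}$. This increases $\vp^{1-p}\|\bx'-\bx\|^p\Psi_0$ by at most
\[
\vp^{1-p}\Delta|x-\bar x|^p\,\Psi_0=\frac{\vp\Delta}{h+\Delta}\Big(\frac{|x-\bar x|}{\sqrt h}\Big)^p\Psi_0\le C_2\frac{\vp\Delta}{h+\Delta}\Psi,
\]
if $C_2$ is large enough. The increase of $j$ pays for this, so \eqref{eq:induct} is proved. Taking $s=t$ and $\bx'=\bx$, and using $j(t)\Delta\le h+\Delta$, we obtain \eqref{eq:window}.

\textbf{Third Step.} We bound $L_N$. By \eqref{eq:PDEest}, $[\nabla F_h]_\alpha\le CL_Nh^{-\alpha/2}$. Apply \eqref{eq:interp} to $F_h-F_{h/2}$ with $r=\sqrt{h/2}\,\big((h+\Delta)/(2T)\big)^{1/(2p)}$. Together with \eqref{eq:window} this gives
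\[
|\nabla F_h(\bar x)-\nabla F_{h/2}(\bar x)|\le CL_N(h+\Delta)^{\alpha/(2p)}.
\]
By uniqueness, $F_h=F_{h/2}$ unless $(t+h/2,t+h]$ contains a grid point, and $F_h=F$ for small $h$. We sum over the scales $h,h/2,h/4,\dots$. Among the scales not exceeding $\Delta$, at most one gives a nonzero term. Hence
\begin{equation}\label{eq:grad}
|\nabla F(\bar x)-\nabla F_h(\bar x)|\le CL_N(h+\Delta)^{\alpha/(2p)}.
\end{equation}

Take $h=h_*\wedge(T-t)$, with $h_*>0$ to be chosen. If $h=T-t$, the terminal value of $w_h$ is $\Phi(\cdot,\bx)$, so $|\nabla F_h|\le C$. Otherwise $|\nabla F_h|\le Ch_*^{-1/2}$, because $W^N$ is bounded. Since $t$, $\bar x$ and $\bx$ were arbitrary,
\[
L_N\le C(1+h_*^{-1/2})+CL_N(h_*+\Delta)^{\alpha/(2p)}.
\]
Fixing $h_*$ small, we conclude that $L_N\le C$ for all large $N$.

\textbf{Fourth Step.} We pass to the limit. Combine \eqref{eq:window} with the first bound in \eqref{eq:PDEest}, and use \eqref{eq:Lipx} to undo the modification of $\bx$ made in the Second Step. Only its part before time $t+h+\Delta$ matters. We get
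\[
|W^N(t,x,\bx)-W^N(t+h,x,\bx)|\le C\big(\sqrt h+(h+\Delta)^{1/p}\big).
\]
Since $\bX$ is separable, a subsequence of $(W^N)$ converges uniformly on compact sets. Its limit $W$ is bounded, non-anticipative, H\"older in $t$ and Lipschitz in $(x,\bx)$.

Now let $\Delta\le h\le T-t$, $r:=\sqrt h\,(h/T)^{1/(2p)}$ and $\kappa:=\alpha/(p+1)$. By \eqref{eq:window}, \eqref{eq:grad} and Taylor's formula for $F_h$,
\[
|F(x)-F(\bar x)-\langle\nabla F(\bar x),x-\bar x\rangle|\le Crh^{\alpha/(2p)}\le Cr^{1+\kappa},\qquad x\in\bO_r(\bar x).
\]
Let $\tilde F=W^{\tilde N}(\tilde t,\cdot,\tilde\bx)$ be another such function, with $T/\tilde N\le h\le T-\tilde t$, and let $|\tilde x-\bar x|\le r/2$. Comparing the two expansions on $\bO_{r/2}(\bar x)$ gives
\[
|\nabla F(\bar x)-\nabla\tilde F(\tilde x)|\le C\big(r^\kappa+r^{-1}\|F-\tilde F\|_\infty\big).
\]
Hence, along the subsequence, $\nabla W^N\to\nabla W$ uniformly on compact subsets of $[0,T)\times\bO\times\bX$. In the limit the last inequality holds for all $t,\tilde t\le T'<T$ and all sufficiently small $r$. Choosing $r$ to be a small power of the distance between $(t,\bar x,\bx)$ and $(\tilde t,\tilde x,\tilde\bx)$, we obtain (i).

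\textbf{Fifth Step.} Given a perturbed diffusion, let $X^N$ be the path equal to $X'_{t_k}$ on each $[t_k,t_{k+1})$. By construction, $t\mapsto W^N(t,X'_t,X^N)$ has no jumps at the grid points. On $[t_k,t_{k+1})$ the relevant part of $X^N$ is $\cF_{t_k}$-measurable. We may use it as the parameter in \eqref{eq:Ito}. This is clear for a countably valued parameter, and the general case follows because $W^N$ and, by \eqref{eq:interp}, $\nabla W^N$ are bounded and continuous in $\bx$.

Thus \eqref{eq:change} holds with $W^N$ in place of $W$ and with $X^N$ as the path argument. Since $X^N\to X'$ in $\bX$, the integrands converge boundedly at \emph{every} $s<T$. Dominated convergence gives (ii).

Take $\theta=\gamma=0$ in (ii). The resulting solution is regular by (i) and $X\in\VMO[0,T]$, and it is unique by Theorem~\ref{thm:comparison}. This proves (iii). Finally, if the data do not depend on $\bx$, then every $W^N$ is the classical solution.
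\end{proof}

For example, let $\sigma$ be the identity and $f=-c(x)\sqrt{1+|z|^2}$, with $c$ Lipschitz and $\max|c|<1$. Then Theorem~\ref{thm:existence} represents the capillary boundary condition.

\begin{rmk}\label{rmk:singular}
Part (ii) takes the place of Girsanov's theorem. Consider the generators of Proposition~\ref{pro:example}, with $|x_0|=1$. Then $Y_0=\EX[\Phi(X'_T,X')]$, where $X'$ is Brownian motion reflected in the direction $-x+x^\perp$. The laws of $X$ and $X'$ are mutually singular: $\int_0^T\one_{\partial\cO}(X)\langle X^\perp,\dif X\rangle$ vanishes, while the same integral for $X'$ equals $\eta'_T>0$.

Choose a compact set $\mathcal K$ of continuous paths with $\PR(X\in\mathcal K)=0$ and $\PR(X'\in\mathcal K)\ge1/2$. Put $\Phi_m(\bx):=(1-m\operatorname{dist}_{\bX}(\bx,\mathcal K))^+$. Then $\Phi_m(X)\to0$ in every $L^q$, $q<\infty$, but the corresponding regular solutions satisfy $Y_0\ge1/2$.
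\end{rmk}

\section{Stochastic differential games with controlled reflection}\label{sec:game}

Let $U$ and $V$ be compact metric spaces. The game is described by the following data.
\begin{enumerate}
\item[(H3)] $\theta,\gamma:\bO\times U\times V\to\R^d$ are continuous, smooth in $x$, and Lipschitz in $x$ uniformly in $(u,v)$. On $\partial\cO$ we have $1+\langle\gamma,\nu\rangle\ge\delta$.
\item[(H4)] $g_0(t,x,\bx,y,z,u,v)$ and $f_0(t,x,\bx,y,u,v)$ are continuous in $(u,v)$. Together with $\Phi$ they satisfy (H1) and (H2), uniformly in $(u,v)$.
\end{enumerate}

We use feedback strategies, as in \citet{Sirbu}, but with deterministic switching times.

\begin{dfn}
A strategy $\mathsf u$ of player I consists of a partition $0=s_0<\dots<s_m=T$ and Borel maps $C([0,s_i];\bO)\to U\times U$, $i<m$, with countable ranges. On $[s_i,s_{i+1})$ the player uses the pair $(u_t,\bar u_t)$ obtained by applying the $i$th map to the past of the state. A strategy $\mathsf v$ of player II, with its own partition and actions $(v_t,\bar v_t)\in V\times V$, is defined in the same way.
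\end{dfn}

The first action of each pair is used in the interior and the second on the boundary. The state is the perturbed diffusion
\[
\dif X'_t=\big(b+\sigma\theta(\cdot,u_t,v_t)\big)(X'_t)\dif t+\sigma(X'_t)\dif B_t+\big(\nabla\phi+\sigma\gamma(\cdot,\bar u_t,\bar v_t)\big)(X'_t)\dif\eta'_t,\qquad X'_0=x_0 .
\]
For constant actions this equation has Lipschitz coefficients and a smooth oblique reflection field, so it has a unique strong solution \citep{LS}. For two strategies we concatenate these solutions along the common refinement of the partitions. Inequality \eqref{eq:eta} holds for $(X',\eta',B')$. Since $1+\langle\gamma,\nu\rangle\ge\delta$, it gives, for $q\ge1$ and uniformly in the strategies,
\begin{equation}\label{eq:moments}
\EX\big[\me^{q\eta'_T}\big]\le C_q,\qquad\EX\big[|\eta'_t-\eta'_s|^q+|X'_t-X'_s|^q\big]\le C_q|t-s|^{q/2}.
\end{equation}
Player I maximizes, and player II minimizes, the payoff $J(\mathsf u,\mathsf v):=\tilde Y_0$. Here $(\tilde Y,\tilde Z)$ solves the following GBSDE of the type of \citet{PZ}:
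\[
\begin{cases}
-\dif\tilde Y_t=g_0(t,X'_t,X',\tilde Y_t,\tilde Z_t,u_t,v_t)\dif t+f_0(t,X'_t,X',\tilde Y_t,\bar u_t,\bar v_t)\dif\eta'_t-\langle\tilde Z_t,\dif B_t\rangle,\\
\tilde Y_T=\Phi(X'_T,X').
\end{cases}
\]
Define the lower Hamiltonians
\[
g^-:=\sup_{u\in U}\inf_{v\in V}\{g_0+\langle\theta,z\rangle\},\qquad f^-:=\sup_{u\in U}\inf_{v\in V}\{f_0+\langle\gamma,z\rangle\},
\]
and define $g^+$, $f^+$ with $\inf_v\sup_u$. Both pairs satisfy (H1) and (H2), with a larger $K$. Let $(Y^\pm,Z^\pm)$ be the regular solutions of \eqref{eq:GBSDE} with data $(\Phi,g^\pm,f^\pm)$. They involve only the uncontrolled, normally reflected diffusion $X$.

\begin{thm}\label{thm:game}
Assume (H3) and (H4). Then
\[
\sup_{\mathsf u}\inf_{\mathsf v}J(\mathsf u,\mathsf v)=Y_0^-,\qquad\inf_{\mathsf v}\sup_{\mathsf u}J(\mathsf u,\mathsf v)=Y_0^+ .
\]
If the Isaacs conditions $g^-=g^+$ and $f^-=f^+$ hold, the game has a value. In that case it also has a value when the terminal payoff is any bounded continuous function on $C([0,T];\bO)$.
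\end{thm}

\begin{proof}
We prove the first identity; the second is symmetric. Let $W$ be the function of Theorem~\ref{thm:existence} for $(\Phi,g^-,f^-)$, and let $(Y',Z')$ be as in \eqref{eq:change}. Then $Y'_0=Y^-_0$. Evaluating the coefficients at $(t,X'_t,X',Y'_t,Z'_t)$, put
\[
a_t(u,v):=g_0(u,v)+\langle\theta(u,v),Z'_t\rangle-g^-,\qquad\bar a_t(u,v):=f_0(u,v)+\langle\gamma(u,v),Z'_t\rangle-f^- .
\]
Subtract \eqref{eq:change} from the equation for $\tilde Y$ and linearize $g_0$ and $f_0$. This gives
\begin{equation}\label{eq:gap}
J(\mathsf u,\mathsf v)-Y_0^-=\EX\int_0^T\Lambda_t\big(a_t(u_t,v_t)\dif t+\bar a_t(\bar u_t,\bar v_t)\dif\eta'_t\big).
\end{equation}
Here $\Lambda$ is positive and is at most $\me^{K(T+\eta'_T)}$ times a stochastic exponential with bounded integrand. By \eqref{eq:moments}, $\EX[\sup_t\Lambda_t^2]\le C$.

The processes $a$ and $\bar a$ are bounded. By Theorem~\ref{thm:existence}(i) there is $c>0$ such that, for $s\le t\le T'<T$ and all $(u,v)$,
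\[
|a_t(u,v)-a_s(u,v)|+|\bar a_t(u,v)-\bar a_s(u,v)|\le C_{T'}\big(|t-s|+|X'_t-X'_s|\big)^c .
\]
Given a partition $(s_i)$, replace $a_t$ and $\bar a_t$ in \eqref{eq:gap} by $a_{s_i}$ and $\bar a_{s_i}$ for $t\in[s_i,s_{i+1})$. The error on $[T',T]$ is at most $C\sqrt{T-T'}$. By \eqref{eq:moments} and Kolmogorov's criterion, the error on $[0,T']$ tends to zero with the mesh, uniformly in the strategies. So, given $\vp>0$, the total error is at most $\vp$ for every partition of small enough mesh.

Let player I use such a partition, and fix a dense sequence in $U$. At time $s_i$ the player takes its first elements $u$ and $\bar u$ satisfying $\inf_va_{s_i}(u,v)>-\vp$ and $\inf_v\bar a_{s_i}(\bar u,v)>-\vp$, respectively. This is a strategy, because $W$ is non-anticipative. It guarantees $J\ge Y_0^--C\vp$ against every $\mathsf v$.

Conversely, let $\mathsf u$ be given, and let player II use a refinement $(s_i)$ of its partition with small enough mesh. At time $s_i$ the actions of player I on $[s_i,s_{i+1})$ are known functions of the past of $X'$. In the same way player II chooses $v$ and $\bar v$ with $a_{s_i}(u_{s_i},v)<\vp$ and $\bar a_{s_i}(\bar u_{s_i},\bar v)<\vp$. Then $J\le Y_0^-+C\vp$. The first identity follows.

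Finally, let $\Phi$ be bounded and continuous on $C([0,T];\bO)$. By \eqref{eq:moments} there is a compact set $\mathcal K$ with $\PR(X'\notin\mathcal K)\le\vp$ for all strategies. On $\mathcal K$ the uniform and $L^p$ topologies coincide. Hence there is a Lipschitz function $\Phi_\vp$ on $\bX$ with $|\Phi_\vp|\le\|\Phi\|_\infty$ and $|\Phi_\vp-\Phi|\le\vp$ on $\mathcal K$. By linearization, the two payoffs differ by at most $C\sqrt\vp$. Under the Isaacs conditions, the upper and lower values for $\Phi$ therefore differ by at most $C\sqrt\vp$, and so they are equal.
\end{proof}

\section{Appendix: Complementary results}\label{sec:app}

This section proves Proposition~\ref{pro:PDE}. For points $P=(t,x)$ and $P'=(t',x')$ we use the distance $|P-P'|:=|t-t'|^{1/2}+|x-x'|$. We begin with a Liouville theorem. In it, $\nabla'$ is the gradient in $\hat x:=(x_1,\dots,x_{n-1})$.

\begin{lem}\label{lem:Liouville}
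For $\Lambda\ge1$ there is $\alpha_0=\alpha_0(n,\Lambda)\in(0,1)$ with the following property. Let $a$ be a symmetric matrix with eigenvalues in $[1/\Lambda,\Lambda]$, and let $H$ be $\R^n$ or $\{x_n\ge0\}$. Let $w$ be continuous on $[0,\infty)\times H$ and solve $\partial_tw+\mathrm{Tr}\{aD^2w\}=0$ in the interior. Suppose that $\nabla w$ has finite parabolic $\alpha$-H\"older seminorm, with $0<\alpha<\alpha_0$, and that
\begin{equation}\label{eq:cone}
|\partial_{x_n}w(P)-\partial_{x_n}w(P')|\le\Lambda|\nabla'w(P)-\nabla'w(P')|,\qquad P,P'\in[0,\infty)\times\partial H .
\end{equation}
Then $\nabla w$ is constant.
\end{lem}

\begin{proof}
If $H=\R^n$, the components of $\nabla w$ are solutions of sublinear growth. By the interior derivative estimates they are constant.

Let $H=\{x_n\ge0\}$ and $C_R:=[0,R^2]\times\{|\hat x|\le R,\ 0\le x_n\le R\}$. Consider a solution $D\ge0$ on $C_2$, with continuous gradient, such that $|\partial_{x_n}D|\le\Lambda|\nabla'D|$ on $\{x_n=0\}$. For a small $\kappa=\kappa(n,\Lambda)\le1/4$ put
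\[
\zeta:=1+\frac{x_n}\kappa+\frac{x_n^2}{\kappa^2}-3|\hat x|^2-3t\qquad\text{on }[0,1]\times\{|\hat x|\le1,\ 0\le x_n\le\kappa\}.
\]
Then $\partial_t\zeta+\mathrm{Tr}\{aD^2\zeta\}>0$, and $\partial_{x_n}\zeta>\Lambda|\nabla'\zeta|$ on $\{x_n=0\}$. Moreover $\zeta\le3$, and $\zeta\le0$ where $t=1$ or $|\hat x|=1$. Let $P^*$ be the point with $t=2$, $\hat x=0$ and $x_n=1$. The interior Harnack inequality gives $D\ge cD(P^*)$ on the face $\{x_n=\kappa\}$, with $c=c(n,\Lambda)\in(0,1)$.

The two strict inequalities exclude a negative minimum of $D-\frac c3D(P^*)\zeta$. Hence $D\ge\frac c6D(P^*)$ on $C_\kappa$. For a solution $D$ of arbitrary sign, apply this to $\sup D-D$ and to $D-\inf D$, and rescale:
\[
\osc_{C_{\kappa R}}D\le(1-c/6)\osc_{C_{2R}}D .
\]
Define $\alpha_0$ by $(\kappa/2)^{\alpha_0}=1-c/6$.

For a tangential vector $e$, the function $D:=w(t,x+e)-w(t,x)$ satisfies the boundary inequality by \eqref{eq:cone}, and $\osc_{C_R}D=O(R^\alpha)$. Iterating the last display shows that $D$ is constant. Thus $\nabla'w$ is constant and $\partial_{x_n}w$ depends only on $(t,x_n)$. By \eqref{eq:cone}, $\partial_{x_n}w$ is constant on the boundary. Subtracting this constant and reflecting oddly, we obtain an entire solution of sublinear growth in one space variable. It must vanish.
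\end{proof}

We use the following special case of the solvability theory for nonlinear oblique derivative problems; see \citet{Dong} and \citet[Chapter XIII]{Lieberman}.

\begin{lem}\label{lem:classical}
Let $g$ and $f$ be smooth in $(t,x,y,z)$ and vanish for large $|y|+|z|$. Suppose that $1+\langle\nabla_zf,\nu\rangle$ has a positive lower bound on $\partial\cO$. Let $\varphi$ be smooth and satisfy the boundary condition at time $t_1$. Then \eqref{eq:PDE} has a solution in $C^{1+\vp/2,\,2+\vp}([0,t_1]\times\bO)$ for some $\vp>0$.
\end{lem}

\begin{proof}[Proof of Proposition~\ref{pro:PDE}]
Uniqueness follows from Lemma~\ref{lem:max}. In the first two steps, $w$ is a solution given by Lemma~\ref{lem:classical}, for generators that also satisfy (H1) and (H2).

\textbf{First Step.} We prove an a priori estimate. Fix $t<t_1$ and put $h:=t_1-t$ and $\rho(s):=\sqrt{t_1-s}$. Taking all suprema over $[t,t_1]\times\bO$, define
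\begin{gather*}
m:=\sqrt h\,(1+\sup|w|)+\sup_{|x-x'|\le\sqrt h}|w(s,x)-w(s,x')|,\\
S:=\sup_{P=(s,x)\ne P'=(s',x')}\rho(s\vee s')^{1+\alpha}\frac{|\nabla w(P)-\nabla w(P')|}{|P-P'|^\alpha}<\infty .
\end{gather*}
By \eqref{eq:interp} with $r=\vartheta\rho(s)$,
\begin{equation}\label{eq:weighted}
\sup\rho|\nabla w|\le C(m/\vartheta+\vartheta^\alpha S),\qquad0<\vartheta\le1 .
\end{equation}
Choose $\Lambda\ge(1+2K\sup|\sigma|)/\delta$ so that the eigenvalues of $\sigma\sigma^*/2$ lie in $[1/\Lambda,\Lambda]$, and fix $0<\alpha<\min\{\alpha_0,2\beta\}$. We claim that $S\le Cm$.

Suppose not. Then $m/S\to0$ along a sequence of problems with the same structural constants; we omit the index. By \eqref{eq:weighted}, $\sup\rho|\nabla w|=o(S)$. Choose $\bar P=(\bar s,\bar x)$ and $P'=(s',x')$, with $\bar s\le s'$, at which the expression defining $S$ is at least $S/2$. Put
\[
r:=|\bar P-P'|,\qquad\bar\rho:=\rho(s'),\qquad A:=S\bar\rho^{-1-\alpha}.
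\]
Then $(r/\bar\rho)^\alpha\le4S^{-1}\sup\rho|\nabla w|\to0$, and in particular $r\to0$. For $0\le s\le\bar\rho^2/(2r^2)$ and $\bar x+rx\in\bO$ define
\[
\tilde w(s,x):=\frac{w(\bar s+r^2s,\bar x+rx)-w(\bar P)-r\langle\nabla w(\bar P),x\rangle}{Ar^{1+\alpha}} .
\]
The parabolic $\alpha$-H\"older seminorm of $\nabla\tilde w$ is at most $2$. Both $\tilde w$ and $\nabla\tilde w$ vanish at the origin, and $|\nabla\tilde w|\ge1/2$ at some point at distance $1$ from it. On the corresponding region for $w$ we have $1+|w|+|\nabla w|\le CS/\bar\rho\le CA$. Therefore
\[
\big|\partial_s\tilde w+\tfrac12\mathrm{Tr}\{\sigma\sigma^*(\bar x+rx)D^2\tilde w\}\big|\le Cr^{1-\alpha}.
\]

Along a subsequence, the rescaled domains converge to $\R^n$ or to a half-space. Multiply the last equation by a fixed test function of $x$ with integral one, supported inside the limit domain, and integrate by parts once. This shows that a local average of $\tilde w$ is locally Lipschitz in $s$, uniformly along the sequence. Together with the gradient bounds, it makes $\tilde w$ locally bounded and equicontinuous. So along a further subsequence $\tilde w$ and $\nabla\tilde w$ converge locally uniformly. The limit solves an equation with constant coefficients, and its gradient is $\alpha$-H\"older and not constant.

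In the half-space case, take two lateral boundary points $P_1,P_2$ of the region at distance $O(r)$ from $\bar P$. Then $|w(P_1)-w(P_2)|=O(Ar)$. Subtract the boundary conditions at these points, and use (H2) and Lemma~\ref{lem:lin}. With $x_1$ the spatial part of $P_1$, we find $\gamma\in\Gamma(x_1)$ such that
\[
\big\langle\nabla\phi(x_1)+\sigma(x_1)\gamma,\ \nabla w(P_1)-\nabla w(P_2)\big\rangle=O(Ar^{2\beta})=o(Ar^\alpha).
\]
The first vector has normal component at least $\delta$ and length at most $\Lambda\delta$. Hence, after a rigid motion, the limit satisfies \eqref{eq:cone}. In both cases we contradict Lemma~\ref{lem:Liouville}, and the claim is proved.

\textbf{Second Step.} We derive \eqref{eq:PDEest}. Comparing $w$ with $0$ in Lemma~\ref{lem:max} gives $|w|\le C(1+\|\varphi\|_\infty)$. Comparing it with the constant $\varphi(\bar x)$, with barrier $CL\sqrt h\,\Psi$, gives $|w(s,\bar x)-\varphi(\bar x)|\le CL\sqrt h$ for $s\in[t,t_1]$. Thus
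\[
m\le C\min\{L\sqrt h,\ 1+\|\varphi\|_\infty\}.
\]
Now $S\le Cm$ and \eqref{eq:weighted} yield \eqref{eq:PDEest}.

\textbf{Third Step.} We remove the smoothness assumptions. Extend $f$ from $\partial\cO$ to a neighbourhood by the nearest point projection. Extend the remaining data, and mollify $g$, $f$ and $\varphi$. Multiply the mollified generators by smooth compactly supported functions $\chi_k(y,z)\in[0,1]$ such that $\chi_k=1$ for $|y|+|z|\le k$ and $(1+|y|+|z|)|\nabla\chi_k|\le1/k$. For large $k$, the resulting $g_k$ and $f_k$ satisfy (H1) and (H2) with constants $CK$ and $\delta/2$.

Let $\tilde\varphi_k$ be the mollified terminal value. By obliqueness there is a smooth function $\lambda_k$ on $\bO$, with $|\lambda_k|\le CL$, such that the boundary condition at time $t_1$ holds with value $\tilde\varphi_k$ and gradient $\nabla\tilde\varphi_k+\lambda_k\nabla\phi$. Put
\[
\varphi_k:=\tilde\varphi_k+\lambda_k\,\phi\,\me^{-\phi/\vp_k}.
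\]
If $\vp_k\to0$ fast enough, then $\varphi_k\to\varphi$ uniformly and $\Lip\varphi_k\le CL$. Lemma~\ref{lem:classical} provides solutions $w_k$, and the first two steps apply to them uniformly in $k$.

By Lemma~\ref{lem:max}, the $w_k$ converge uniformly to a function $w$. Their gradients are bounded, and they converge locally uniformly on $[0,t_1)\times\bO$ by \eqref{eq:interp}. The interior Schauder estimates show that $w$ is a classical solution, and it inherits \eqref{eq:PDEest}. It\^o's formula gives \eqref{eq:Ito} for each $w_k$, and dominated convergence gives it for $w$.
\end{proof}

\end{document}
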